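\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\cA}{\mathcal{A}}
\newcommand{\ee}{\mathrm{e}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\OPT}{\mathrm{OPT}}
\newcommand{\lin}{\lambda_{\mathrm{lin}}}
\newcommand{\symd}{\mathbin{\triangle}}
\DeclareMathOperator{\tr}{tr}

\title{The Limits of Linear Spectral Certificates\\ for Tensor PCA and $k$-XOR}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The Kikuchi matrices of Wein, El Alaoui and Moore depend linearly on the input tensor. They match sum-of-squares (SOS) when the order $p$ is even. For odd $p$, the spectral certificates known to match SOS first multiply input entries together. We prove lower bounds for \emph{every} linear map from tensors to $N\times N$ matrices, which show that some nonlinear step is necessary.

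Suppose the noise is mapped to a matrix of norm at most $B$, except with probability $1/N$. For even $p$, a spike that raises the norm above $2B$ must have strength at least a constant times the Kikuchi threshold for the same $N$. For odd $p$, it must have strength $\Omega((n\log N)^{-(p-1)/4})$. The rectangular Kikuchi matrix attains this up to logarithmic factors, and a linear certificate needs $N=\exp(\Omega(n^{1/(p-1)}))$ to reach the polynomial-time SOS threshold.

For random $k$-XOR we require linearity only in the signs, and allow any dependence on the hypergraph. For odd $k$ and small fixed $\beta$, consider certifying that at most a $(1+\beta)/2$ fraction of the constraints can be satisfied, with polynomial $N$ and failure probability $1/N$. We prove that the number of constraints needed is $n^{(k+1)/2-\Theta(\beta^2)}$, whereas about $n^{k/2}$ suffice for SOS. If the failure probability is relaxed to $1/100$, our lower bounds on the spike strength and on $\beta$ lose a factor of $O(\sqrt{\log N})$.
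\end{abstract}

\section{Introduction}

Many algorithms for average-case problems arrange the input in a matrix and compute its norm. Two standard test cases are \emph{tensor PCA}~\cite{MR}, where a spike $\lambda x_*^{\otimes p}$ is hidden in Gaussian noise, and strong refutation of random $k$-XOR formulas. In time $n^{O(\ell)}$, the sum-of-squares (SOS) hierarchy handles $\lambda\gg n^{-p/4}\ell^{-(p-2)/4}$ in the first problem and $m\gg n^{k/2}\ell^{1-k/2}$ constraints in the second~\cite{HSS,BGL,RRS}. (The symbol $\gg$ hides logarithmic factors.) These tradeoffs do not depend on the parity of $p$ or $k$.

Wein, El Alaoui and Moore~\cite{WEM} obtained the same tradeoffs for even order from the \emph{Kikuchi matrix}, or symmetric difference matrix. This matrix is a \emph{linear} function of the input. Its analysis therefore splits in two: compute the norm of the signal part, and show that the noise part is smaller. For odd order there is a rectangular Kikuchi matrix, but the same argument only reaches $\lambda\gg(n\ell)^{-(p-1)/4}$~\cite[Appendix~B]{WEM}. To match SOS, \cite{WEM} and later works use the \emph{Cauchy--Schwarz trick}~\cite{CGL}, which makes the matrix quadratic in the input and accounts for much of the difficulty of the odd case.

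It is natural to ask how much could be gained from a better choice of linear map. Can a map of the same size beat the Kikuchi matrix at even order? Can any map of reasonable size match SOS at odd order? The second question is out of reach of SOS lower bounds, since it concerns a regime where SOS succeeds.

In this paper we answer both questions in the negative. We consider maps of size $N$ whose norm bound on the noise fails with probability at most $1/N$, which is the kind of guarantee proved in~\cite{WEM}. For even $p$ and $\ell\le cn/\log^2 n$, we show that the level-$\ell$ Kikuchi matrix is an optimal certificate in this class up to a \emph{constant} factor. For odd $p$, we show that the weaker bound of~\cite[Appendix~B]{WEM} is optimal up to logarithmic factors. For $p=3$ we determine the optimum up to a constant when $n^4\le N\le2^n$. Larger failure probabilities are covered too, with an explicit loss. Even at failure probability $1/100$, a linear certificate of odd order needs size $\exp(\Omega(n^{1/(p+1)}))$ to reach the polynomial-time SOS threshold.

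For $k$-XOR, the matrix may depend arbitrarily on which variables appear in which constraints, as long as it is linear in the signs. Here the odd case has an unexpected feature. For certificates of polynomial size, again with failure probability $1/N$, the \emph{exponent} of the refutation threshold depends on the accuracy $\beta$: for small fixed $\beta$ it is $(k+1)/2-\Theta(\beta^2)$. We prove the lower bound and give a new construction for the upper bound.

All of the lower bounds come from one estimate, valid for every hypergraph. It compares a matrix series at the signs of a random \emph{satisfiable} formula with the same series at independent signs.

\paragraph{Scope.}
Our results concern certificates, and tests in which the spike changes the norm by a constant factor. They do not exclude algorithms that exploit a much smaller relative change in the spectrum. Tensor unfolding for $p=3$ is such an algorithm, and it succeeds at $\lambda\gg n^{-3/4}$~\cite{HSS}. For the same reason, we make no claim about the conjecture in~\cite[Appendix~B]{WEM}.

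\section{Preliminaries and Prior Work}

\subsection{Notation}

The order $p$ or $k$ is fixed and at least $3$, and $n$ is at least the order. The letters $c,C$ denote positive constants that depend only on the order and may change from line to line. Logarithms are natural. For $x\in\{\pm1\}^n$ and $S\subseteq[n]$, let $x^S=\prod_{i\in S}x_i$. We write $\|\cdot\|$ for the Euclidean norm of a vector and the operator norm of a matrix. For a random vector or matrix $Z$, we write $\|Z\|_q=(\EE\|Z\|^q)^{1/q}$.

\subsection{Tensor PCA and Random $k$-XOR}

A \emph{hypergraph} is a list $H=(E_1,\dots,E_m)$ of $k$-subsets of $[n]$, with repetitions allowed. Throughout,
\[
h:=\lceil k/2\rceil,\qquad \chi(x):=(x^{E_e})_{e\in[m]},\qquad \OPT(y):=\max_{x\in\{\pm1\}^n}\langle y,\chi(x)\rangle\quad(y\in\RR^m).
\]
In a \emph{random $k$-XOR formula}, the sets $E_e$ and the signs $b_e\in\{\pm1\}$ are independent and uniform, and constraint $e$ reads $x^{E_e}=b_e$. The inequality $\OPT(b)\le\beta m$ says that no assignment satisfies more than a $(1+\beta)/2$ fraction of the constraints.

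In \emph{tensor PCA} we take $k=p$ and let $H$ list each $p$-subset once. We observe $Y=\lambda\chi(x_*)+G$, where $x_*$ is uniform in $\{\pm1\}^n$ and $G$ has independent $\mathcal N(0,1)$ entries. Thus, like~\cite{WEM}, we use only the tensor entries with distinct indices.

\subsection{Linear Maps and Linear Certificates}

\begin{definition}
A \emph{linear map of size $N$} on $H$ is a function $M(y)=\sum_{e}y_eA_e$, where the $A_e$ are real matrices of a common shape with at most $N$ rows and at most $N$ columns. It is a \emph{linear certificate} if $\OPT(y)\le\|M(y)\|$ for every input $y$. It \emph{achieves $B$ with failure probability $\delta$} if $\PP(\|M(\xi)\|>B)\le\delta$, where $\xi=G$ for tensor PCA and $\xi=b$ for $k$-XOR.
\end{definition}

The matrices $A_e$ may depend on $H$ in any way, and need not be efficiently computable. The only property of certificates that we use is
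\begin{equation}\label{eq:sound}
\|M(\chi(x))\|\ge\OPT(\chi(x))=m\qquad\text{for all }x\in\{\pm1\}^n .
\end{equation}

\begin{remark}
For tensors, a constant term does not help. Suppose the $A_e$ and $A_0$ are symmetric, the inequality $M(Y)\preceq A_0$ implies $\OPT(Y)\le B$, and it holds for $Y=G$ with probability at least $1-\delta/2$, where $\delta<1$. By symmetry, $-A_0\preceq M(G)\preceq A_0$ with probability at least $1-\delta$. Hence $A_0\succeq0$. Moreover $M(Y)$ vanishes on $\ker A_0$ for a set of $Y$ of positive measure, and so for all $Y$. By homogeneity, $B\,A_0^{-1/2}M(\cdot)A_0^{-1/2}$, restricted to the range of $A_0$, is a linear certificate. It achieves $B$ with failure probability $\delta$.
\end{remark}

\subsection{Kikuchi Matrices and the Cauchy--Schwarz Trick}\label{sec:kikuchi}

Let $\lfloor k/2\rfloor\le\ell\le n/4$. Put $\ell'=\ell$ if $k$ is even and $\ell'=\ell+1$ if $k$ is odd. The Kikuchi matrix of~\cite{WEM} has rows indexed by $\ell$-sets, columns indexed by $\ell'$-sets, and entries
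\[
K_\ell(y)_{S,T}=\sum_{e\,:\,E_e=S\symd T}y_e .
\]
Its size is $N=\binom n{\ell'}$. The numbers of positions with $|S\symd T|=k$ in a row and in a column are, respectively,
\[
d=\binom{\ell}{k-h}\binom{n-\ell}{h},\qquad d'=\binom{\ell'}{h}\binom{n-\ell'}{k-h}=\Theta(\ell^hn^{k-h}),
\]
and $d\ge d'$. Testing against the vectors $(x^S)_S$ and $(x^T)_T$ shows that
\begin{equation}\label{eq:kikcert}
\binom nk(dd')^{-1/2}K_\ell
\end{equation}
is a linear certificate. For even order $d=d'$, and the norm of the noise is known.

\begin{theorem}[{\cite[Theorem~1.6]{BKNPW}}]\label{thm:known}
For even $p$ and $p/2\le\ell\le cn/\log^2n$, we have $\|K_\ell(G)\|\le C\sqrt{\ell d}$ with probability $1-o(1)$.
\end{theorem}

Kothari and Xu~\cite{KX} first proved this for $\ell\le n^{c}$. For even $k$-XOR, the degree-normalized Kikuchi matrices of~\cite{HKM,SH} are also linear certificates in our sense.

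At odd order, the certificates of~\cite{WEM,GKM,HKM,KX,SH} multiply pairs of entries that share an index. Janzer and Manohar~\cite{JM}, working on locally decodable codes, avoid this step in part of their argument by means of bipartite Kikuchi graphs. They note that the plain rectangular matrix only gives the bound for the next even arity, and that they could not dispense with the Cauchy--Schwarz trick entirely.

\subsection{Lower Bounds and Matrix Chaos Inequalities}

The lower bounds in~\cite{KX,BKNPW} concern the norm of the Kikuchi matrix itself. SOS lower bounds~\cite{KMOW,PR} and low-degree lower bounds cover broad classes of algorithms, and those of~\cite{SH} allow arbitrary dependence on the hypergraph, as we do. These bounds stop at the SOS tradeoff. We are not aware of earlier lower bounds for general linear maps beyond that tradeoff.

The closest analytic tools are the iterated noncommutative Khintchine inequalities~\cite{HP,BLNvH} and Harcharras's theory of noncommutative $\Lambda(q)$ sets~\cite{Har}. They bound $\|M(\chi(x))\|_q$ by variance-type parameters of the $A_e$. For tensors and polynomial $N$, the former can be used to obtain our power of $n$, up to logarithmic factors. We compare directly with $\|M(b)\|_q$, which can exceed the variance parameter by a factor of order $\sqrt{\log N}$. This factor is needed for the correct tradeoff in $N$, and for any conclusion about $k$-XOR at constant $\beta$.

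\section{Main Results}

In this section $N\ge100$ and $0<\delta\le1/100$. The failure probability enters through
\[
\kappa:=\max\Big\{1,\sqrt{\log N/\log(1/\delta)}\Big\}.
\]
Thus $\kappa=1$ when $\delta\le1/N$, and $\kappa\le\sqrt{\log N}$ always.

\paragraph{Tensor PCA.}
For $N\le\ee^n$, let $\ell_N\in(0,n]$ be the solution of $\ell_N\log(\ee n/\ell_N)=\log N$. This is essentially the level at which the Kikuchi matrix has size $N$. Define
\[
\lin(N):=\begin{cases}n^{-p/4}\,\ell_N^{-(p-2)/4}&\text{if $p$ is even},\\[2pt](n\log N)^{-(p-1)/4}&\text{if $p$ is odd}.\end{cases}
\]

\begin{theorem}\label{thm:tensor}
Let $N\le\ee^n$. Let $M$ be a linear map of size $N$ on order-$p$ tensors that achieves $B$ with failure probability $\delta$. Then, with probability at least $1-1/N$ over $x_*$,
\[
\|M(\chi(x_*))\|\le\frac{C\kappa B}{\lin(N)} .
\]
\end{theorem}

\begin{corollary}\label{cor:tensor}
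Under the same assumptions:
\begin{enumerate}
\item[(a)] If $\lambda\le c\lin(N)/\kappa$, then $\|M(Y)\|\le2B$ with probability at least $1-\delta-1/N$.
\item[(b)] If $M$ is a linear certificate, then $B\ge c\,n^p\lin(N)/\kappa$.
\end{enumerate}
\end{corollary}

Part (a) follows from the triangle inequality, and part (b) from~\eqref{eq:sound}. In our normalization, the polynomial-time SOS threshold corresponds to $B=O(n^{3p/4})$. For odd $p$, part (b) shows that reaching it requires $\log N=\Omega(n^{1/(p-1)})$ when $\delta=1/N$, and $\log N=\Omega(n^{1/(p+1)})$ when $\delta=1/100$.

Known constructions show that the bound is tight when $\delta=1/N$.

\begin{proposition}\label{prop:tight}
Let $n$ be large. In each case below, some linear certificate of size $N$ achieves the stated $B$ with failure probability $1/N$. In (a) and (b) it is the Kikuchi certificate~\eqref{eq:kikcert}.
\begin{enumerate}
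\item[(a)] $p$ is even, $N=\binom n\ell$ with $p/2\le\ell\le cn/\log^2n$, and $B=Cn^p\lin(N)$.
\item[(b)] $p$ is odd, $N=\binom n{\ell+1}$ with $(p-1)/2\le\ell\le n/4$, and $B=Cn^p\lin(N)(\log n)^{(p+1)/4}$.
\item[(c)] $p=3$, $n^4\le N\le2^n$, and $B=Cn^3\lin(N)$.
\end{enumerate}
\end{proposition}

\paragraph{Random $k$-XOR.}
In the next theorem the certificate is chosen after the hypergraph has been drawn.

\begin{theorem}\label{thm:xor}
There are $c,C>0$ such that the following holds. Let $\beta>0$, put $\beta_*=\kappa\beta$, and suppose that $\beta_*\le c$ and
\[
1\le m\le c\,\beta_*^{-2}\,n^{h-C\beta_*^2}\,(\log N)^{1-h}.
\]
Then, with probability at least $1-2/n$ over $H$, no linear certificate of size $N$ on $H$ achieves $\beta m$ with failure probability $\delta$.
\end{theorem}

When $\delta=1/N$ and $\beta\le1/\sqrt{\log n}$, the factor $n^{-C\beta^2}$ is bounded below, and Kikuchi matrices match the theorem up to logarithmic factors (Section~\ref{sec:kikupper}). In this regime, odd arity $k$ is as hard for linear certificates as arity $k+1$. For constant $\beta$ and odd $k$, the correction to the exponent is really there.

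\begin{theorem}\label{thm:construct}
Fix an odd $k$, an integer $L\ge2$ and $\varepsilon\in(0,1)$. Suppose $n^{h-1/L}\log^3n\le m\le n^k$. With probability $1-o(1)$ over $H$, some linear certificate of size $N=n^{kL}$ achieves $(1+\varepsilon)m/\sqrt L$ with failure probability $1/N$.
\end{theorem}

Take $k$ odd, $\beta\le c$ fixed, and $L=\lfloor\beta^{-2}\rfloor+1\le2\beta^{-2}$. For polynomial $N$ and $\delta=1/N$, the two theorems place the exponent of the refutation threshold between
\[
\frac{k+1}2-C\beta^2\qquad\text{and}\qquad\frac{k+1}2-\frac{\beta^2}2 .
\]
At the other extreme, $L=2$ gives a linear certificate with $\beta=0.71$ from $n^{k/2}\log^3n$ constraints.

\paragraph{The comparison inequality.}
For an arbitrary hypergraph, define the \emph{local density}
\[
D_j(t):=\max\Big\{1,\ \max_{U\subseteq[n],\ 1\le|U|\le t}\frac{\#\{e:|E_e\cap U|\ge j\}}{|U|}\Big\}.
\]

\begin{theorem}\label{thm:compare}
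Let $M$ be a linear map of size $N$ on any $k$-uniform hypergraph, and let $q\ge4$ be even. For uniform $x\in\{\pm1\}^n$ and $b\in\{\pm1\}^m$,
\[
\|M(\chi(x))\|_q\le C\,N^{1/q}\sqrt{D_h(2kq)}\;\|M(b)\|_q .
\]
\end{theorem}

\section{Motivating the Comparison Inequality}\label{sec:motivation}

Replacing each $A_e$ by $\left(\begin{smallmatrix}0&A_e\\A_e^\top&0\end{smallmatrix}\right)$ does not change $\|M(y)\|$. In this section and the next we therefore assume that the $A_e$ are symmetric, of dimension at most $2N$.

\subsection{A Kikuchi Matrix Inside Every Linear Map}

Consider multiplication by $M(\chi(x))$ as an operator on vector-valued functions of $x$. In the Fourier basis $(x^S)_{S\subseteq[n]}$, it is the symmetric block matrix $\cA$ with blocks
\[
\cA(T,S)=\sum_{e\,:\,E_e=S\symd T}A_e .
\]
This is a symmetric difference matrix with matrix entries. Let $\cA_{t,s}$ be its submatrix with $|T|=t$ and $|S|=s$. It vanishes unless $t-s\in\{-k,-k+2,\dots,k\}$. Also $\cA_{0,0}=0$ and $\cA_{s,t}=\cA_{t,s}^\top$, so it is enough to study $t\ge\max\{s,1\}$. In that case $S\symd T=E_e$ forces
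\[
|T\setminus S|=j:=\frac{k+t-s}{2}\ge h .
\]
This is where parity enters: the larger of the two sets contains at least $\lceil k/2\rceil$ points of the edge. For unit vectors $u=(u_S)$ and $v=(v_T)$, the Cauchy--Schwarz inequality gives
\[
|v^\top\cA_{t,s}u|^2\le\Big(\sum_T\#\{e:|E_e\cap T|=j\}\,\|v_T\|^2\Big)\Big(\sum_{S,e}\|A_eu_S\|^2\Big)\le t\,D_j(t)\,\|M(b)\|_2^2 .
\]
The relevant levels $t$ are as large as $\log N$, so the main task is to remove the factor $t$.

\subsection{Intuition: Simulating the Signal with Biased Noise}

Write $D$ for the local density. Attach to each set $S$ a set $F_S$ of edges, and give the signs in $F_S$ a bias of order $D^{-1/2}$. Suppose that whenever $S\symd T=E_e$, the edge $e$ lies in $F_T$, and $F_S,F_T$ differ in only $O(D)$ edges. Then the two biased distributions have constant overlap, and $b_e$ has mean of order $D^{-1/2}$ under that overlap. The noise thus reproduces a $D^{-1/2}$ fraction of each block of $\cA$. If also $|F_S|=O(Dq)$, the bias costs only $O(q)$ in relative entropy, which a $q$th moment can absorb. We now make this precise.

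\section{Analysis of Linear Maps}

\subsection{Hypercontractivity}

We use Bonami's inequality; see~\cite[Chapters~9 and~10]{OD}. If $f(z)=\sum_If_Iz^I$ is a function of independent uniform signs and $1<r\le q$, then
\begin{equation}\label{eq:hyper}
\|f\|_q\le\Big\|\sum_I\Big(\frac{q-1}{r-1}\Big)^{|I|/2}f_Iz^I\Big\|_r .
\end{equation}
The coefficients may lie in any normed space, because the noise operator is an averaging operator. By the central limit theorem, \eqref{eq:hyper} also holds for linear functions of Gaussians.

\begin{lemma}\label{lem:moment}
Let $N\ge100$ and $\delta\le1/100$, and let $q$ be the smallest even integer with $q\ge\log N$. If $M$ achieves $B$ with failure probability $\delta$, for Gaussian noise or for uniform signs, then $\|M(b)\|_q\le9\kappa B$.
\end{lemma}

\begin{proof}
Assume $M\ne0$. Let $Z=\|M(\xi)\|$ and $r=\frac12\log(1/\delta)\ge2$. By~\eqref{eq:hyper}, $\|Z\|_{2r}\le\sqrt3\,\|Z\|_r$. The Paley--Zygmund inequality for $Z^r$ gives
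\[
\PP\big(Z>\|Z\|_r/2\big)\ge(1-2^{-r})^2\,3^{-r}>\ee^{-2r}=\delta .
\]
Hence $\|Z\|_r\le2B$. Since $q\le2\log N$, another use of~\eqref{eq:hyper} gives
\[
\|Z\|_q\le2B\max\{1,\sqrt{2q/r}\}\le4\sqrt2\,\kappa B .
\]
In the Gaussian case, write $G_e=b_e|G_e|$. Jensen's inequality gives $\|M(b)\|_q\le\sqrt{\pi/2}\,\|M(G)\|_q$.
\end{proof}

\subsection{A Closure Operation}

The obvious choice for $F_S$ is the set of edges with $j$ points in $S$. It fails because adding one point to $S$ can add many edges. The next lemma repairs this. Its proof adapts the greedy algorithm for matroids, and it plays a role similar to the closures used in SOS lower bounds~\cite{KMOW}.

\begin{lemma}\label{lem:closure}
Let $t,D$ be positive integers, and let $(P_e)_{e\in I}$ be a finite family of nonempty subsets of $[n]$. Suppose that $\#\{e:P_e\subseteq U\}\le D|U|$ whenever $|U|\le4t$. Then there are sets $F(S)\subseteq I$, defined for $|S|\le t$, such that:
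\begin{enumerate}
\item[(a)] $F(\varnothing)=\varnothing$;
\item[(b)] if $P_e\subseteq S$, then $e\in F(S)$;
\item[(c)] if $S\subseteq T$, then $F(S)\subseteq F(T)$ and $|F(T)|-|F(S)|\le2D|T\setminus S|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Identify $I$ with $\{1,\dots,|I|\}$. For $0\le a\le|I|$, put
\[
f_a(U;S)=\#\{e\le a:P_e\subseteq U\}-2D|U\setminus S|,\qquad g_a(S)=\max_{|U|\le4t}f_a(U;S).
\]
Call $U$ an \emph{$(a,S)$-maximizer} if it attains this maximum. Comparing with the empty set, a maximizer satisfies $0\le D|U|-2D(|U|-|S|)$, and so
\begin{equation}\label{eq:small}
|U|\le2|S|\le2t .
\end{equation}
We have $g_0(S)=0$ and $g_e(S)-g_{e-1}(S)\in\{0,1\}$. Define
\[
F(S)=\{e:g_e(S)>g_{e-1}(S)\}.
\]
Then $|F(S)|=g_{|I|}(S)$. Moreover, $e\in F(S)$ if and only if some $(e-1,S)$-maximizer contains $P_e$.

Part (a) follows from~\eqref{eq:small}. For (b), note that if $U$ is an $(e-1,S)$-maximizer, then so is $U\cup S$. The size bound in (c) follows from $|U\setminus S|\le|U\setminus T|+|T\setminus S|$.

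It remains to show that $F(S)\subseteq F(T)$. Let $U$ be an $(e-1,S)$-maximizer containing $P_e$, and let $W$ be any $(e-1,T)$-maximizer. The counting term of $f_{e-1}$ is supermodular, since each indicator $\mathbf 1\{P\subseteq U\}$ is supermodular in $U$. For the penalty term,
\[
|(U\cup W)\setminus T|-|W\setminus T|=|(U\setminus W)\setminus T|\le|(U\setminus W)\setminus S|=|U\setminus S|-|(U\cap W)\setminus S| .
\]
Therefore
\[
f_{e-1}(U\cup W;T)-f_{e-1}(W;T)\ge f_{e-1}(U;S)-f_{e-1}(U\cap W;S)\ge0 .
\]
By~\eqref{eq:small}, $|U\cup W|\le4t$. So $U\cup W$ is an $(e-1,T)$-maximizer containing $P_e$, and $e\in F(T)$.
\end{proof}

\subsection{The Norm Between Two Levels}

The following estimate is the main technical step.

\begin{proposition}\label{prop:block}
Let $q\ge4$, $1\le t\le kq$ and $0\le s\le t$. Suppose $j=(k+t-s)/2$ is an integer with $j\le k$. Then
\[
\|\cA_{t,s}\|\le C\sqrt{D_j(4t)}\;\|M(b)\|_q .
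\]
\end{proposition}

\begin{proof}
Put $D=\lceil D_j(4t)\rceil$ and $R=2kD$.

\medskip\noindent\emph{Step 1: separating added points from removed points.}
For $V\subseteq[n]$, let $\cA^V$ be obtained from $\cA_{t,s}$ by keeping the blocks $(T,S)$ with $|T\cap V|-|S\cap V|=j$, and setting the others to zero. A pair with $|S\symd T|=k$ is kept exactly when $T\setminus S\subseteq V$ and $(S\setminus T)\cap V=\varnothing$. For uniformly random $V$ this has probability $2^{-k}$, so $\cA_{t,s}=2^k\,\EE_V\cA^V$. It suffices to bound $\|\cA^V\|$ for a fixed $V$.

Apply Lemma~\ref{lem:closure} to the sets $P_e=E_e\cap V$, for those $e$ with $|E_e\cap V|=j$. Its hypothesis holds by the definition of $D$. Write $F_S=F(S\cap V)$. By parts (a) and (c) of the lemma,
\begin{equation}\label{eq:Fsize}
|F_S|\le2Dt\le Rq\qquad\text{whenever }|S|\le t .
\end{equation}
If $(T,S)$ is kept and $S\symd T=E_e$, then $T\cap V$ is the disjoint union of $S\cap V$ and $P_e$. Hence
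\begin{equation}\label{eq:nested}
e\in F_T,\qquad F_S\subseteq F_T,\qquad|F_T|-|F_S|\le R .
\end{equation}

\medskip\noindent\emph{Step 2: reduction to a submatrix.}
For integers $a,w$ and $w'\in\{w,w+1\}$, let
\begin{align*}
\mathcal S&=\{S:|S|=s,\ |S\cap V|=a,\ \lfloor|F_S|/R\rfloor=w\},\\
\mathcal T&=\{T:|T|=t,\ |T\cap V|=a+j,\ \lfloor|F_T|/R\rfloor=w'\}.
\end{align*}
All pairs in $\mathcal T\times\mathcal S$ are kept. By~\eqref{eq:nested}, every nonzero block of $\cA^V$ lies in exactly one such rectangle. For a fixed value of $w'-w$, different rectangles have disjoint rows and disjoint columns. So $\|\cA^V\|$ is at most twice the largest norm of a rectangle. Fix one rectangle, and unit vectors $u=(u_S)_{S\in\mathcal S}$ and $v=(v_T)_{T\in\mathcal T}$. We must bound
\[
\Sigma:=\sum_{S,T,e\,:\,S\symd T=E_e}v_T^\top A_eu_S ,
\]
where from now on $S\in\mathcal S$ and $T\in\mathcal T$.

\medskip\noindent\emph{Step 3: an exact formula for $\Sigma$.}
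Let $\sigma=R^{-1/2}$ and $\gamma=(1-1/R)^{1/2}$. For $\omega\in\{1,\ii\}$, define
\[
\varphi^\omega_S(b)=\prod_{f\in F_S}(\gamma+\omega\sigma b_f),
\]
and define $\varphi^\omega_T$ in the same way. Each factor has mean $\gamma$, and its squared modulus has mean $1$. Suppose $S\symd T=E_e$, and put $r=|F_T|-|F_S|$. By~\eqref{eq:nested} and independence,
\[
\mu^\omega:=\EE_b\big[\overline{\varphi^\omega_T}\;b_e\,\varphi^\omega_S\big]=
\begin{cases}\overline\omega\,\sigma\gamma^{r-1}&\text{if }e\notin F_S,\\(\omega+\overline\omega)\,\sigma\gamma^{r+1}&\text{if }e\in F_S.\end{cases}
\]
Let $\alpha=1/(2\gamma^2)\in[0,1]$. In both cases,
\begin{equation}\label{eq:combine}
\alpha\mu^{1}+\ii(1-\alpha)\mu^{\ii}=\sigma\gamma^{r-1}.
\end{equation}
We cancel the factor $\gamma^r$ by rescaling the test vectors. Put
\[
\tilde u_S=\gamma^{|F_S|-wR}u_S,\qquad\tilde v_T=\gamma^{wR-|F_T|}v_T .
\]
Then $\tilde v_T^\top A_e\tilde u_S=\gamma^{-r}v_T^\top A_eu_S$. By the choice of the rectangle, $\|\tilde u\|\le1$ and $\|\tilde v\|\le\gamma^{-2R}\le4$. For independent uniform $b$ and $x$, define
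\[
\Phi^\omega=\sum_S\varphi_S^\omega(b)\,x^S\tilde u_S,\qquad
\Psi^\omega=\sum_T\varphi_T^\omega(b)\,x^T\tilde v_T,\qquad
J^\omega=\EE\big[(\Psi^\omega)^*M(b\circ\chi(x))\,\Phi^\omega\big],
\]
where $\circ$ is the entrywise product. Averaging over $x$ leaves only the terms with $S\symd T=E_e$. So~\eqref{eq:combine} gives
\[
\alpha J^1+\ii(1-\alpha)J^{\ii}=\frac\sigma\gamma\,\Sigma,\qquad\text{and hence}\qquad|\Sigma|\le\sqrt R\,\max_\omega|J^\omega| .
\]

\medskip\noindent\emph{Step 4: bounding $J^\omega$.}
Let $\eta=4/(q-2)\le8/q$, so that $\frac12+\frac1q+\frac1{2+\eta}=1$. The vector $b\circ\chi(x)$ is uniform in $\{\pm1\}^m$. H\"older's inequality therefore gives
\[
|J^\omega|\le\|\Psi^\omega\|_2\;\|M(b)\|_q\;\|\Phi^\omega\|_{2+\eta}.
\]
By orthogonality of the monomials $x^T$, we have $\|\Psi^\omega\|_2=\|\tilde v\|\le4$. For the last factor, apply~\eqref{eq:hyper} in the variables $(b,x)$ jointly, and then use $s\le kq$ and~\eqref{eq:Fsize}:
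\[
\|\Phi^\omega\|_{2+\eta}^2\le\sum_S\|\tilde u_S\|^2\,(1+\eta)^{s}\,(1+\eta/R)^{|F_S|}\le\ee^{\eta(kq+q)}\le\ee^{8(k+1)} .
\]
Altogether $\|\cA_{t,s}\|\le2^{k+3}\ee^{4(k+1)}\sqrt R\,\|M(b)\|_q$, and $R\le4kD_j(4t)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:compare}}

Since $q$ is even,
\[
\EE\|M(\chi(x))\|^q\le\EE\tr M(\chi(x))^q=\tr\big(\cA^q(\varnothing,\varnothing)\big).
\]
Expanding $\cA^q$ according to the levels visited gives
\begin{equation}\label{eq:paths}
\|M(\chi(x))\|_q^q\le2N\sum_{t_0,\dots,t_q}\ \prod_{i=1}^q\|\cA_{t_i,t_{i-1}}\| .
\end{equation}
The sum is over paths in $\{0,\dots,n\}$ with $t_0=t_q=0$ and steps in $\{-k,-k+2,\dots,k\}$. There are at most $(k+1)^q$ paths, and each stays at or below $kq/2$. In Proposition~\ref{prop:block} we always have $j\ge h$, so each factor is at most $C\sqrt{D_h(2kq)}\,\|M(b)\|_q$. Taking $q$th roots completes the proof.\qed

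\subsection{Proof of Theorem~\ref{thm:tensor}}

Take $q$ as in Lemma~\ref{lem:moment}, so that $q\ge4$, $q\le2\log N$ and $N^{1/q}\le\ee$. We will show that
\begin{equation}\label{eq:goal}
\|M(\chi(x))\|_q\le C\,\|M(b)\|_q/\lin(N).
\end{equation}
By Markov's inequality, $\|M(\chi(x))\|$ exceeds $\ee\,\|M(\chi(x))\|_q$ with probability at most $\ee^{-q}\le1/N$. The theorem then follows from Lemma~\ref{lem:moment}.

At most $|U|^jn^{p-j}$ of the $p$-sets have $j$ or more points in $U$. Thus
\begin{equation}\label{eq:dense}
D_j(t)\le t^{j-1}n^{p-j}.
\end{equation}
For odd $p$ this gives $D_h(2pq)\le(2pqn)^{(p-1)/2}$, and~\eqref{eq:goal} follows from Theorem~\ref{thm:compare}.

Now let $p$ be even. To obtain $\ell_N$ in place of $\log N$, we use the fact that changes of level are costly. By Proposition~\ref{prop:block} and~\eqref{eq:dense}, for $s\le t$ and $1\le t\le pq$,
\[
\|\cA_{t,s}\|\le C\,n^{p/4}\,t^{(p-2)/4}\,(t/n)^{(t-s)/4}\,\|M(b)\|_q .
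\]
Consider a path in~\eqref{eq:paths} with a nonzero product, and let $\tau$ be its highest level. Then $1\le\tau\le\min\{n,pq/2\}$ and $\sum_i|t_i-t_{i-1}|\ge2\tau$. So the $q$th root of its product is at most
\[
C\,n^{p/4}\,\|M(b)\|_q\cdot W(\tau),\qquad W(\tau):=\tau^{(p-2)/4}(\tau/n)^{\tau/(2q)} .
\]
It remains to check that $W(\tau)\le C\ell_N^{(p-2)/4}$. This is clear if $\tau\le\ell_N$. Otherwise write $\tau=y\ell_N$ with $y>1$. Since $\log(\ee n/\tau)\ge1$,
\[
\frac{\tau\log(\ee n/\tau)}{\log N}=\frac{y\log(\ee n/\tau)}{\log(\ee n/\tau)+\log y}\ge\frac{y}{1+\log y}.
\]
Using $q\le2\log N$ and $\tau/(2q)\le p/4$, we obtain
\[
W(\tau)\le\ell_N^{(p-2)/4}\cdot\ee^{p/4}\,y^{(p-2)/4}\exp\Big(-\frac{y}{4(1+\log y)}\Big).
\]
The function of $y$ on the right is bounded on $[1,\infty)$. This proves~\eqref{eq:goal}.\qed

\subsection{Proof of Theorem~\ref{thm:xor}}

Take $q$ as in Lemma~\ref{lem:moment}. Suppose some linear certificate of size $N$ on $H$ achieves $\beta m$ with failure probability $\delta$. By~\eqref{eq:sound}, Theorem~\ref{thm:compare} and Lemma~\ref{lem:moment}, there is a constant $C_0=C_0(k)$ such that
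\[
m\le\|M(\chi(x))\|_q\le C_0\sqrt{D_h(2kq)}\;\beta_*m .
\]
Hence $D_h(2kq)\ge2D$, where $D:=1/(2C_0^2\beta_*^2)$. We have $D\ge1$ if $c$ is small. This conclusion involves only $H$, so it suffices to show that $D_h(2kq)\le D$ with probability at least $1-2/n$.

Fix $U$ with $|U|=u\le2kq$. A random $k$-set has at least $h$ points in $U$ with probability at most $2^k(u/n)^h$. The number of such edges is therefore binomial with mean at most $\mu u$, where
\[
\mu=2^k(4k\log N)^{h-1}\,m\,n^{-h}.
\]
Take $C=4C_0^2$ in the statement, so that $C\beta_*^2=2/D$. For small $c$, the assumption on $m$ gives $\ee\mu\le Dn^{-2/D}$. By the Chernoff bound, the number of such edges exceeds $Du$ with probability at most $(\ee\mu/D)^{Du}\le n^{-2u}$. A union bound over $U$ gives total probability at most $\sum_{u\ge1}n^un^{-2u}\le2/n$.\qed

\section{Matching Constructions}

We use two inequalities from~\cite[Theorems~1.5 and~1.1]{Tropp}. First, let $M$ be a linear map of size $N$, and let $\xi$ be standard Gaussian or uniform signs. If $\|\sum_eA_eA_e^\top\|\le\nu$ and $\|\sum_eA_e^\top A_e\|\le\nu$, then
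\begin{equation}\label{eq:series}
\PP\big(\|M(\xi)\|\ge t\big)\le2N\ee^{-t^2/(2\nu)} .
\end{equation}
Second, let $X_i$ be independent positive semidefinite $Q\times Q$ matrices with $\|X_i\|\le R$ and $\|\sum_i\EE X_i\|\le\nu$. Then for $\varepsilon\in(0,1)$,
\begin{equation}\label{eq:chernoff}
\PP\Big(\Big\|\sum_iX_i\Big\|\ge(1+\varepsilon)\nu\Big)\le Q\,\ee^{-\varepsilon^2\nu/(3R)} .
\end{equation}
We also use the bound $\PP(X\ge t)\le2^{-t}$, valid for binomial $X$ and $t\ge6\,\EE X$.

\subsection{Refuting Odd $k$-XOR with Fewer than $n^{(k+1)/2}$ Constraints}

Here we prove Theorem~\ref{thm:construct}. The construction is a square root of the Cauchy--Schwarz trick. Each row of $M$ holds $L$ constraints through a common variable, so that $M^\top M$ contains their pairwise products. We cannot delete the squared terms, as the trick does, but they now form only a $1/L$ fraction of all terms. In this subsection, constants may depend on $L$ and $\varepsilon$.

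\subsubsection{Algorithm}

Let $a=(k-1)/2=h-1$. Split each edge, independently and uniformly at random, as $E_e=\{i_e\}\sqcup J_e\sqcup J'_e$ with $|J_e|=|J'_e|=a$. Call $i_e$ the \emph{root} of $e$. Let $m_i$ be the number of edges with root $i$, and let $\bar m=m/n\ge\sqrt n$. With probability $1-n^{-\omega(1)}$, we have $m_i=(1+o(1))\bar m$ uniformly in $i$. We condition on roots with this property.

The columns of $M$ are indexed by $L$-tuples of $a$-subsets of $[n]$, so there are $Q=\binom na^L$ of them. The rows are indexed by tuples $(e_1,\dots,e_L)$ of distinct edge indices with a common root. The number of rows with root $i$ is
\[
r_i=m_i(m_i-1)\cdots(m_i-L+1)=(1+o(1))\bar m^L .
\]
For each $s\in[L]$, row $(e_1,\dots,e_L)$ has the entry $b_{e_s}$ in column
\[
(J_{e_1},\dots,J_{e_{s-1}},J'_{e_s},J_{e_{s+1}},\dots,J_{e_L}).
\]
These $L$ columns are distinct, and all other entries are zero. This defines a linear map $M=M(b)$ of size $n^{kL}$.

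Given $x\in\{\pm1\}^n$, let $u(I_1,\dots,I_L)=\prod_sx^{I_s}$. For a row with root $i$,
\[
(Mu)(e_1,\dots,e_L)=x_i\prod_{s=1}^Lx^{J_{e_s}}\cdot\sum_{s=1}^Lb_{e_s}x^{E_{e_s}} .
\]
Each edge with root $i$ occurs in $Lr_i/m_i$ rows, and $\|u\|^2=Q$. Therefore
\[
\langle b,\chi(x)\rangle\le\sum_i\frac{m_i}{Lr_i}\sum_{\text{rows $\rho$ with root $i$}}|(Mu)(\rho)|\le\Lambda\|M\|,
\]
where
\begin{equation}\label{eq:Lambda}
\Lambda^2:=Q\sum_i\frac{m_i^2}{L^2r_i}=(1+o(1))\frac{Qn\bar m^{2-L}}{L^2}.
\end{equation}
The number $\Lambda$ does not depend on $b$, so $\Lambda M$ is a linear certificate.

\subsubsection{Proof}

\begin{proof}[Proof of Theorem~\ref{thm:construct}]
Let $M_i$ consist of the rows with root $i$, and put $X_i=M_i^\top M_i$. Then $M^\top M=\sum_iX_i$, and the $X_i$ are independent given the roots.

The signs within a row are independent, so $\EE X_i$ is diagonal. Given the roots, the pairs $(J_e,J_e')$ are independent, and each of $J_e,J'_e$ is a uniform $a$-subset of $[n]\setminus\{i_e\}$. Each diagonal entry of $\EE X_i$ is thus at most $Lr_i\binom{n-1}a^{-L}$. Writing $\theta=\bar m/\binom na$, we get
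\[
\Big\|\sum_i\EE X_i\Big\|\le\nu:=L\binom{n-1}{a}^{-L}\sum_ir_i=(1+o(1))\,Ln\theta^L .
\]
The assumption on $m$ gives $\theta\ge m/n^h\ge n^{-1/L}\log^3n$.

Let $\Delta=24\theta+\log^2n$. Call $i$ \emph{good} if, for every $a$-set $I$, at most $\Delta$ edges with root $i$ have $I\in\{J_e,J_e'\}$. Each such count is binomial with mean at most $4\theta$. So every $i$ is good with probability $1-n^{-\omega(1)}$. If $i$ is good, then $M_i$ has $L$ nonzero entries per row and at most $L\Delta^L$ per column, all equal to $\pm1$. Hence $\|X_i\|\le R:=L^2\Delta^L$. Since $L\ge2$,
\[
\nu/R\ge c\,n(\theta/\Delta)^L\ge c\min\{n,\log^Ln\}\ge c\log^2n .
\]
Apply~\eqref{eq:chernoff} to the matrices $X_i\mathbf 1\{i\text{ is good}\}$. They are independent, and their means are dominated by $\EE X_i$. We conclude that $\|M\|^2\le(1+\varepsilon)\nu$ with probability $1-n^{-\omega(1)}$. On this event, \eqref{eq:Lambda} and $\theta^L=\bar m^L/Q$ give
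\[
\Lambda^2\|M\|^2\le(1+o(1))(1+\varepsilon)\frac{n^2\bar m^2}{L}\le\frac{(1+\varepsilon)^2m^2}{L}
\]
for large $n$. The probability so far is over the hypergraph, the splitting and the signs. By Markov's inequality, with probability $1-o(1)$ over the first two, the failure probability over the signs is at most $n^{-kL}$.
\end{proof}

\subsection{Kikuchi Matrices}\label{sec:kikupper}

\begin{proof}[Proof of Proposition~\ref{prop:tight}(a)]
We only need to improve the probability in Theorem~\ref{thm:known}. For unit vectors $u,v$, group the entries of $K_\ell(Y)$ by $W=S\cap T$, a set of size $\ell-p/2$. Two applications of Cauchy--Schwarz give
\[
|u^\top K_\ell(Y)v|\le2^{p/2}\|Y\|\sum_W\Big(\sum_{S\supseteq W}u_S^2\Big)^{1/2}\Big(\sum_{T\supseteq W}v_T^2\Big)^{1/2}\le2^{p/2}\binom{\ell}{p/2}\|Y\| .
\]
So $Y\mapsto\|K_\ell(Y)\|$ is $C\ell^{p/2}$-Lipschitz. By Gaussian concentration, with probability at least $1-1/N$,
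\[
\|K_\ell(G)\|\le C\sqrt{\ell d}+C\ell^{p/2}\sqrt{\log N}\le C\sqrt{\ell d}.
\]
Here we used $\log N\le\ell\log(\ee n/\ell)$ and $d=\Theta((n\ell)^{p/2})$. The certificate~\eqref{eq:kikcert} therefore achieves $Cn^p\sqrt{\ell/d}$. This is at most $Cn^p\lin(N)$, because $\ell_N\le\ell$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:tight}(b)]
This is the argument indicated in~\cite[Appendix~B]{WEM}. Each coefficient matrix of $K_\ell$ is a partial matching, so~\eqref{eq:series} holds with $\nu=d$. The certificate~\eqref{eq:kikcert} thus achieves
\[
Cn^p\sqrt{\log N/d'}\le Cn^p(n\ell)^{-(p-1)/4}\sqrt{\log n}
\]
with failure probability $1/N$. Now use $\log N\le2\ell\log n$.
\end{proof}

The same reasoning, as in~\cite[Section~6.1]{WEM}, applies to $k$-XOR of either parity. Let $\beta\in(0,1)$ and $\pi=m/\binom nk$, and suppose $\pi d'\ge C\beta^{-2}\log N$. The number of constraints that contribute to a given row or column is binomial with mean at most $\pi d$. With probability at least $1-1/N$ over $H$, all these numbers are at most $6\pi d$, and then~\eqref{eq:series} holds with $\nu=6\pi d$. So~\eqref{eq:kikcert} achieves $O(m\sqrt{\log N/(\pi d')})\le\beta m$ with failure probability $1/N$. The condition on $\pi$ holds when
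\[
m\ge C\beta^{-2}n^h\ell^{1-h}\log n .
\]

\subsection{Order Three}

To remove the logarithm for $p=3$, we contract one index with a guessed vector. The idea is due to Khot and Naor~\cite{KN}, and a derandomization of this kind is used for certification in~\cite{HKPT}.

\begin{proof}[Proof of Proposition~\ref{prop:tight}(c)]
Let $t=\lfloor\frac15\log_2N\rfloor$, and partition $[n]$ into $t$ parts of size at most $2n/t$. Take a $4$-wise independent family of $O(n^2)$ vectors $z\in\{\pm1\}^n$~\cite{ABI}. Let $\mathcal Y$ contain every vector obtained from some $z$ by flipping its signs on a union of parts. A random variable with $\EE X^4\le3(\EE X^2)^2$ has $\EE|X|\ge(\EE X^2/3)^{1/2}$. Hence, for every $w\in\RR^n$,
\[
\max_{y\in\mathcal Y}\langle y,w\rangle\ge\sum_{\text{parts }P}\EE_z|\langle z_P,w_P\rangle|\ge\frac1{\sqrt3}\sum_P\|w_P\|\ge\sqrt{\frac t{6n}}\sum_i|w_i| .
\]
View $Y$ as a symmetric trilinear form whose coefficients vanish at repeated indices, so that $Y(x,x,x)=6\langle Y,\chi(x)\rangle$. Let $M(Y)$ be the block-diagonal matrix with blocks $Y(y,\cdot,\cdot)$ for $y\in\mathcal Y$. Its size is $O(n^32^t)\le N$. Taking $w=Y(\cdot,x,x)$ gives
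\[
Y(x,x,x)\le\sum_i|w_i|\le n\sqrt{6n/t}\;\|M(Y)\| ,
\]
so $n^{3/2}t^{-1/2}M$ is a linear certificate.

For unit vectors $u,v$ and $y\in\{\pm1\}^n$, the variable $G(y,u,v)$ is a centered Gaussian of variance at most $6n$. Take a union bound over all $y$, and over $u,v$ in a $\frac14$-net of the sphere of size at most $9^n$. This gives $\|M(G)\|\le Cn$ with probability at least $1-\ee^{-n}\ge1-1/N$. The certificate achieves $Cn^{5/2}/\sqrt{\log N}=Cn^3\lin(N)$.
\end{proof}

\section{Conclusion}

We have determined how much can be gained by replacing the Kikuchi matrix with another linear certificate of the same size $N$ and failure probability $1/N$. At even order the gain is at most a constant, in the range of levels where the Kikuchi norm is known. At odd order it is at most polylogarithmic, so certificates that match SOS at the same size must be nonlinear.

Several questions remain. We do not know whether the factor $\kappa$ is necessary. For odd $p\ge5$, a polylogarithmic gap separates our upper and lower bounds. For odd $k$-XOR, it would be interesting to find the exact exponent as a function of $\beta$, and to decide whether a linear certificate of polynomial size can beat $\beta=1/\sqrt2$ with $n^{k/2+o(1)}$ constraints.

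\end{document}
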